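# The Value of Latent Nuisance Similarity in Semiparametric Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the common coefficient of $K$ partial linear models with $n$ observations each, $N=nK$, under sub-Gaussian errors and nondegenerate treatment noise. The nuisance functions are bounded, and their similarity is latent: they fall into unknown clusters or span an unknown space of dimension $r$. We determine how much this similarity is worth.

First, we prove an oracle inequality with no conditions on the covariate distributions. A nuisance structure with $D\le N/3$ free parameters and description length $L$ costs $(\sqrt{DL}+L)/N$, in place of the usual $(D+L)/N$. For an $r$-dimensional space hidden among $q$ candidates, with $n\ge 3r$, the worst-case minimax rate is $N^{-1/2}+(\log q)/N+n^{-1}\sqrt{r\log q/K}$, capped at one.

Second, suppose the space is generated by a fixed number $r\ge2$ of $s$-Hölder functions of $d$ variables, with $s\ge d/2$ and $n\ge3r$. The minimax rate over arbitrary unknown designs is then $N^{-1/2}+(n^2K)^{-2s/(4s+d)}$. Three hidden clusters already force this rate.

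Third, suppose the tasks share an unknown covariate density bounded away from zero, $s>d/2$ and $n\ge4$. The same rate is minimax when one nuisance is smooth but unrelated across tasks, and the other has fixed rank but no smoothness at all.

## 1 Introduction

Hospitals, registries and trials often measure the same treatment effect on small samples. With $K$ such tasks of size $n$, one hopes to reach the pooled rate $N^{-1/2}$, where $N=nK$. The obstacle is the nuisance functions. Double machine learning (Chernozhukov et al., 2018) leaves a second-order bias in every task, and averaging over tasks need not reduce it.

Bhattacharya, Chen and Liang (2025), building on Duan and Wang (2023), address this by late fusion of nuisance estimates. They combine kernel estimates of nuisances that lie near one common function, and they prove upper bounds. When a fixed fraction of the tasks has different nuisances, their bound retains the single-task nuisance error however large $K$ is. They leave open how to use general machine learning classes, what to do when no single task yields a consistent estimator, and how to treat clustered or low-rank similarity. A basic question lies behind all three. *How much is nuisance similarity worth when we are not told which tasks resemble each other?* We answer it with matching upper and lower bounds in the partial linear model.

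Several lines of work are close to this question. Chen and Mukherjee (2026) allow latent clusters in the target parameters but fit nuisances separately in each task. Tian, Li and Avella Medina (2026) study the limits of parametric multi-task learning with contaminated tasks. Cai, Chakraborty and Kpotufe (2026) give sharp rates for estimating a shared subspace of $\mathbb R^d$ under conditions on the design. Their critical signal strength $\sqrt{d/(n^2K)}$ is the parametric counterpart of a term in our rates. Our target is a functional, and the shared space need not be identifiable.

For a single sample, Hu and Simchi-Levi (2026) characterize the minimax risk in terms of the approximation error and local complexity of black-box learners. Complexity bounds of this kind charge $(D+L)/N$ for a union of $e^L$ spaces of dimension $D$. That is at least $1/n$ once each task has a parameter of its own. In contrast, a *known* space of controls may have dimension proportional to $N$ at no cost in rate (Cattaneo, Jansson and Newey, 2018). Single-sample Hölder theory goes back to Robins et al. (2008, 2009). Aronow and Lopatto (2026) show, for variance estimation, that an unknown rough design can change the minimax exponent.

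We borrow several ideas. Our selection rule is of the type introduced by Goldenshluger and Lepski (2009), applied to differences in the style of Hausman (1978). Cui and Tchetgen Tchetgen (2024) also select nuisance models by the stability of the target estimate. Remainders of the form $\sqrt{DL}+L$ appear in Laurent and Massart (2000) for quadratic functionals of Gaussian sequences. Our second estimator combines a second-order influence function with off-diagonal covariance estimation, as used for sparse functional data (Hall, Müller and Wang, 2006).

**Summary of our contributions.** All results assume the error conditions of Assumption 3.1.

1. We prove an oracle inequality over any library of linear similarity patterns of dimension at most $N/3$ (Theorem 3.1). It allows arbitrary designs, heteroskedastic errors and arbitrary outlier tasks. It extends nuisance fusion to every class with finite sup-norm entropy (Corollary 3.1).
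2. We find the worst-case minimax rate for a rank-$r$ structure hidden among $q$ candidates. It is exact up to constants in $(n,K,r,q)$ for $n\ge3r$ (Theorem 3.2).
3. For $s$-Hölder nuisances of fixed rank $r\ge 2$, with $s\ge d/2$ and $n\ge 3r$, we find the exact rate over arbitrary designs (Theorem 3.3). The pooled rate is attainable exactly when $K\lesssim n^{4s/d-1}$. In that range it is attainable with no similarity at all.
4. Under a common unknown design density bounded away from zero, with $s>d/2$ and $n\ge4$, low rank of one nuisance completely replaces its smoothness (Theorem 3.4). Without the rank restriction on a rough propensity, the pooled rate requires $K\lesssim n^{2s/d-1}$.

The rates have no extra logarithmic factors and cover fixed $n$ with $K\to\infty$. Section 2 gives the estimators, Section 3 the theory, and Section 4 the limitations. All proofs are in the Supplementary Material.

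## 2 Methods

### 2.1 General framework

Task $k\in[K]$ supplies $(X_{k,i},T_{k,i},Y_{k,i})$ for $i\in[n]$. For $k$ in an unknown set $S\subseteq[K]$,

$$
Y_{k,i}=\theta_kT_{k,i}+f_k(X_{k,i})+U_{k,i},\qquad T_{k,i}=g_k(X_{k,i})+V_{k,i}. \tag{2.1}
$$

The other tasks are arbitrary. We stack the observations into vectors $T,Y\in\mathbb R^N$. The vectors $f,g,U,V$ are stacked in the same way, with zeros outside $S$. For a subspace $E\subseteq\mathbb R^N$, let $P_E$ be its orthogonal projector and $Q_E=I-P_E$.

A *library* is a countable family of subspaces $E_m\subseteq\mathbb R^N$, called *patterns*. They may depend on the covariates, and the family includes $\{0\}$. Each pattern has a dimension bound $D_m\ge\dim E_m$ and a description length $L_m$, with $\sum_me^{-L_m}\le1$.

**Example 2.1 (Common nuisances).** A candidate pair of functions, evaluated at all $N$ covariates, spans a pattern with $D=2$.

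**Example 2.2 (Latent low rank and clusters).** Let $\Phi$ be a function space of dimension $r$. The vectors $(\phi_k(X_{k,i}))_{k,i}$ with $\phi_1,\dots,\phi_K\in\Phi$ form a pattern with $D=rK$. The description length pays for $\Phi$ only. If the pairs $(f_k,g_k)$ fall into $c$ unknown clusters, they lie in such a pattern with $r=2c$, and the labels need not be described.

**Example 2.3 (Exceptional tasks).** Let $O\subseteq[K]$. Giving each task in $O$ two candidate functions of its own yields a *correction pattern* with $D=2|O|$. The space of all vectors supported on $O$ is a *discard pattern* with $D=n|O|$.

### 2.2 Late fusion by pairwise comparison

The least squares coefficient with controls $E$ is

$$
\widetilde\theta(E)=\frac{T^\top Q_EY}{T^\top Q_ET},
$$

set to zero if the denominator vanishes. If $E$ removes the confounding, so does every larger space. We therefore look for controls whose estimate hardly moves when any rival is added.

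Fix $t\ge1$, a large constant $\lambda$ and a small constant $c_0$. A *model* is a triple $M=(m_1,m_2,m_3)$ of patterns, with span $E_M=E_{m_1}+E_{m_2}+E_{m_3}$. It is *admissible* if $\sum_jD_{m_j}\le N/3$ and $t+\sum_jL_{m_j}\le c_0N$. There are finitely many admissible models. Put

$$
\operatorname{pen}(M)=\frac\lambda N\sum_{j=1}^3\Big\{\sqrt{D_{m_j}(L_{m_j}+t)}+L_{m_j}+t\Big\}.
$$

**Algorithm 1 (Comparison estimator).**

i. For each admissible $M$, compute
$$
\Delta(M)=\max_{M'\text{ admissible}}\Big\{\big|\widetilde\theta(E_M+E_{M'})-\widetilde\theta(E_M)\big|-\operatorname{pen}(M')\Big\}_+ .
$$

ii. Let $\widehat M$ minimize $\Delta(M)+\operatorname{pen}(M)$, and return $\widehat\theta=\widetilde\theta(E_{\widehat M})$. Return zero if no model is admissible.

**Remark 2.1 (Implementation).** For Examples 2.2 and 2.3, both parts of the ratio $\widetilde\theta(E)$ are sums over tasks, so each site reports two numbers per comparison. Example 2.1 also uses local Gram matrices. The library may be exponentially large, so Algorithm 1 is a statistical benchmark. We make no claim about its running time or privacy.

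### 2.3 Spectral fusion for a rough nuisance parameter

Now let the covariates lie in $[0,1]^d$. Suppose one of the families $(f_k)$, $(g_k)$ is $s$-Hölder with $s>d/2$, and the other has low rank but may be arbitrarily rough. Let $Z=T$ if $(g_k)$ is the low-rank family, and $Z=Y$ otherwise. Define

$$
R_s=N^{-1/2}+(n^2K)^{-2s/(4s+d)}. \tag{2.2}
$$

Let $\mathcal S_j$ be the space of piecewise polynomials of degree at most $\lceil s\rceil-1$ on the $d_j=2^{jd}$ dyadic cubes of side $2^{-j}$. Let $J\le J'$ be the least nonnegative integers with $d_J\ge R_s^{-d/(2s)}$ and $d_{J'}\ge N^{d/(2s)}$.

**Algorithm 2 (Spectral estimator).**

i. Take disjoint folds $I_1,\dots,I_4\subset[n]$ of size $n_1=\lfloor n/4\rfloor$. Let $\nu$ be the empirical distribution of the $N_1=2n_1K$ covariates in folds $I_3,I_4$. If $\|\cdot\|_{L^2(\nu)}$ is not a norm on $\mathcal S_{J'}$, return zero.

ii. For $J<j\le J'$, let $\mathcal W_j$ be the orthogonal complement of $\mathcal S_{j-1}$ in $\mathcal S_j$ under $L^2(\nu)$. Let $b_j$ be a vector of orthonormal basis functions for it. Compute
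$$
\xi_k=\frac1{n_1}\sum_{i\in I_1}Z_{k,i}b_j(X_{k,i}),\qquad \widehat G_j=\frac1{2K}\sum_k(\xi_k\xi_k'^\top+\xi'_k\xi_k^\top),
$$
where $\xi'_k$ is the same average over $I_2$. Let $A_j\subseteq\mathcal W_j$ correspond to the eigenvectors of $\widehat G_j$ with eigenvalue above $\tau_j=R_s(d_j/d_J)^{1/2+s/d}$.

iii. Let $\Pi(x,x')$ be the kernel of the $L^2(\nu)$ projection onto $A=\mathcal S_J\oplus\bigoplus_jA_j$. For a response $W$, put
$$
B(W)=\frac1{Kn_1}\sum_k\sum_{i\in I_3}T_{k,i}\Big\{W_{k,i}-\frac1{n_1}\sum_{l\in I_4}\Pi(X_{k,i},X_{k,l})W_{k,l}\Big\}.
$$
Return $\check\theta=B(Y)/B(T)$, or zero if $B(T)=0$.

This algorithm runs in polynomial time and exchanges only site-level sums. It does not need to know the rank or the covariate density.

## 3 Theoretical results

### 3.1 Main results

**Assumption 3.1 (Errors).** The observations from tasks in $S$ are independent of one another and of the remaining tasks. For fixed $\sigma\ge1$ and $v\in(0,3/4]$, each satisfies, for all real $x$,
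$$
\mathbb E[e^{xV}\mid X]\le e^{\sigma^2x^2/2},\qquad \mathbb E[V^2\mid X]\ge v,\qquad \mathbb E[e^{xU}\mid X,T]\le e^{\sigma^2x^2/2}.
$$
Also, $|\theta_k|,\|f_k\|_\infty,\|g_k\|_\infty\le1$ for $k\in S$.

**Assumption 3.2 (Task similarity).** We have $|S^c|\le\varepsilon K$ and $\max_{k\in S}|\theta_k-\theta_0|\le\delta$ for some $\theta_0\in[-1,1]$.

Binary treatments and outcomes are allowed. Nothing is assumed about the covariate distributions, which may differ between tasks and need not overlap. Constants in this subsection depend only on $(\sigma,v)$. After Theorem 3.1 we take $\lambda=\lambda_0$.

**Theorem 3.1 (Oracle inequality).** *There are positive constants $c_0,\lambda_0,C$ such that the following holds under Assumptions 3.1 and 3.2 whenever $\lambda\ge\lambda_0$. Let $M$ be any admissible model whose span contains all vectors supported on $S^c$, and put*
$$
\operatorname{app}(M)=N^{-1}\big(\|Q_{E_M}f\|^2+\|Q_{E_M}g\|^2\big).
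$$
*Then, with probability at least $1-Ce^{-t}$,*
$$
\Big|\widehat\theta-\theta_0-\frac{V^\top U}{\|V\|^2}\Big|\le C\{\delta+\operatorname{app}(M)+\operatorname{pen}(M)\},\qquad \frac{|V^\top U|}{\|V\|^2}\le C\sqrt{\frac tN}.
$$

The ratio $V^\top U/\|V\|^2$ is the error of the residual-on-residual estimator that knows every nuisance function. The dimension of a pattern enters the remainder only through its geometric mean with the description length. For Example 2.2 this replaces the incidental parameter term $r/n$ by a term that vanishes as $K$ grows.

The next result shows that the geometric mean cannot be improved. In all minimax statements, Assumption 3.1 holds and $\varepsilon=\delta=0$. For a class $\mathcal P$ of such distributions, define

$$
R^*(\mathcal P)=\inf\Big\{\rho:\ \sup_{P\in\mathcal P}P(|\bar\theta-\theta_0|>\rho)\le\tfrac14\ \text{ for some estimator }\bar\theta\Big\}.
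$$

The estimators in this definition may pool all individual records.

**Theorem 3.2 (Latent low rank).** *Let $\mathcal D$ be a collection of $q\ge2$ function spaces, each of dimension at most $r$. Let $\mathcal P(\mathcal D)$ consist of the distributions for which one member of $\mathcal D$ contains every $f_k$ and $g_k$. For all $K\ge1$ and $n\ge3r$,*
$$
\sup_{\mathcal D}R^*(\mathcal P(\mathcal D))\asymp\min\Big\{1,\ \frac1{\sqrt N}+\frac{\log q}N+\frac1n\sqrt{\frac{r\log q}K}\Big\}.
$$
*The supremum is over covariate spaces and collections. The lower bound holds with binary $T,Y$ and a known design common to all tasks.*

So the pooled rate holds for every such collection exactly when $\log q\lesssim\sqrt N$ and $r\log q\lesssim n$. The first condition is the familiar one for pooled data. The second is the price of latent similarity, and additional tasks do not relax it.

Theorem 3.1 also covers the relatedness conditions of Bhattacharya, Chen and Liang (2025), with a general function class in place of kernel smoothing.

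**Corollary 3.1 (General function classes).** *Suppose $\mathcal F$ has sup-norm $\rho$-nets of size at most $e^{H(\rho)}$, with $H\ge1$, and put $\mathcal E_j=\inf_\rho\{\rho^2+H(\rho)/j\}$. Let Assumptions 3.1 and 3.2 hold with $n\ge24$ and $\varepsilon\le1/6$. Suppose $f_k,g_k\in\mathcal F$ for $k\in S$, and all but $\varepsilon_\eta K$ of these pairs lie within sup-norm distance $\delta_\eta$ of some $(f_0,g_0)\in\mathcal F^2$. For a library built from $(\mathcal F,n,K)$ alone, $\widehat\theta$ clipped to $[-1,1]$ satisfies*
$$
|\widehat\theta-\theta_0|\lesssim\sqrt{\frac tN}+\delta+\frac{\varepsilon\log(e/\varepsilon)}{\sqrt n}+\mathcal E_N+\min\{\delta_\eta^2,\mathcal E_n\}+\varepsilon_\eta\Big\{\mathcal E_n+\frac{\log(e/\varepsilon_\eta)}n\Big\}
$$
*with probability at least $1-Ce^{-t}$.*

**Remark 3.1 (Task-specific estimates).** Suppose an interval of length $\ell$ computed from task $k$ contains $\theta_k$. The point of this interval nearest to $\widehat\theta$ then has error at most $\min\{\ell,|\widehat\theta-\theta_k|\}$.

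### 3.2 Hölder nuisance parameters

Let $\mathcal H^s$ be the unit Hölder ball on $[0,1]^d$. Its members have derivatives up to order $\lceil s\rceil-1$ bounded by one, and those of top order are $(s-\lceil s\rceil+1)$-Hölder with constant one. Constants may now also depend on $(s,d,r)$ and on the density bound $p_0$ below. We use the rate $R_s$ of (2.2) for every $s>0$.

**Theorem 3.3 (Both nuisances smooth and similar).** *Fix $s>0$ and $r\ge2$, and let $n\ge3r$. Let $\mathcal P_1$ allow arbitrary covariate distributions on $[0,1]^d$. Require every $f_k$ and $g_k$ to be a linear combination, with coefficients in $[-1,1]$, of the same unknown $\phi_1,\dots,\phi_r\in\mathcal H^s$. Then*
$$
R_s\lesssim R^*(\mathcal P_1)\lesssim R_s+N^{-2s/(2s+d)}.
$$
*In particular, $R^*(\mathcal P_1)\asymp R_s$ if $s\ge d/2$ or $K\ge n^{d/(2s)}$. The lower bound holds even if the covariates are uniform, $T$ and $Y$ are binary, and $(f_k,g_k)$ takes at most three distinct values.*

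We have $R_s\asymp N^{-1/2}$ exactly when $K\lesssim n^{4s/d-1}$. Two applications of Theorem 3.1 explain this threshold.

- **Known labels remove it.** If the labels of three clusters are revealed, patterns with $D=6$ suffice. The rate is then $N^{-1/2}$ for every $K$ when $s\ge d/2$.
- **Unrelated nuisances already reach it.** Give each task its own piecewise polynomial space of dimension at most $n/3$. This single pattern has error of order $N^{-1/2}+n^{-2s/d}$, which is the pooled rate when $K\lesssim n^{4s/d-1}$.

With equal smoothness, therefore, latent similarity does not enlarge the range of the pooled rate. The conclusion changes when one nuisance is rough.

**Theorem 3.4 (Similarity replaces smoothness).** *Fix $s>d/2$, $r\ge2$ and $p_0\in(0,1]$, and let $n\ge4$. Let all covariates be i.i.d. from one unknown density $p\ge p_0$ on $[0,1]^d$.*

*(i) Let $\mathcal P_2$ require only that $f_k\in\mathcal H^s$ for all $k$ and $\dim\operatorname{span}\{g_1,\dots,g_K\}\le r$. Then*
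$$
R^*(\mathcal P_2)\asymp R_s,
$$
*and Algorithm 2, clipped to $[-1,1]$, attains this rate. The same holds with the roles of $f$ and $g$ exchanged.*

*(ii) If the rank restriction on $(g_k)$ is dropped, the minimax rate is at least a constant times $(n^2K)^{-s/(2s+d)}$.*

In part (i), the $f_k$ are unrelated and the $g_k$ are merely bounded and measurable. By Theorem 3.3, making both families smooth and similar would give no further gain. In particular, if both families have fixed rank, with smoothness $\alpha$ and $\beta$, the rate in this setting is $R_{\max(\alpha,\beta)}$ whenever $\max(\alpha,\beta)>d/2$.

The table collects these results for $s>d/2$, a common design as in Theorem 3.4, and $n$ above a constant.

| Outcome nuisances $f_k$ | Propensities $g_k$ | Minimax rate |
|---|---|---|
| smooth, three known clusters | smooth, the same clusters | $N^{-1/2}$ |
| smooth, latent fixed rank | smooth, latent fixed rank | $R_s$ |
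| smooth, unrelated | rough, latent fixed rank | $R_s$ |
| smooth, unrelated | rough, unrelated | at least $N^{-1/2}+(n^2K)^{-s/(2s+d)}$ |

## 4 Discussion

Latent nuisance similarity has a precise value in the partial linear model. It permits consistent estimation from tasks of bounded size, over general function classes and arbitrary designs. Under a common design it can replace all the smoothness of one nuisance. It is nevertheless much weaker than known similarity, since three hidden clusters already prevent the pooled rate when $K\gg n^{4s/d-1}$.

Several questions remain. The bounds of Theorem 3.3 need not match when $s<d/2$ and $K<n^{d/(2s)}$. We do not know the rate in Theorem 3.4 under unknown task-specific designs, or whether the guarantee of Algorithm 1 can be reached efficiently. Our proofs also use the linearity of (2.1), so general orthogonal scores would need a further argument.

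# Supplementary Material

We use Hoeffding's lemma, the bounded differences and Efron–Stein inequalities, and the following facts.

**(F1)** Let $V$ have independent centered $\sigma$-sub-Gaussian coordinates. For a fixed vector $u$ and a fixed orthogonal projector $P$ of rank $D$, each of
$$
|u^\top V|\le\sigma\|u\|\sqrt{2x},\qquad \big|\|PV\|^2-\mathbb E\|PV\|^2\big|\le C\sigma^2(\sqrt{Dx}+x)
$$
holds with probability at least $1-2e^{-x}$ (Rudelson and Vershynin, 2013).

**(F2)** Consider $N_1$ i.i.d. positive semidefinite $D\times D$ matrices with mean $I$ and norm at most $b$. Their average has least eigenvalue at least $1/2$, except with probability at most $De^{-N_1/(8b)}$ (Tropp, 2012).

**(F3)** For a uniform permutation $\pi$ of $N_1\ge2$ objects and any real function $F$,
$$
\operatorname{Var}F(\pi)\le\frac1{2N_1}\sum_{a<b}\mathbb E\{F(\pi\circ(ab))-F(\pi)\}^2.
$$
This is the spectral gap of random transpositions (Diaconis and Shahshahani, 1981).

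**(F4)** For $\rho\le1$, $\mathcal H^s$ has a sup-norm $\rho$-net with logarithmic size at most $C\rho^{-d/s}$ (Kolmogorov and Tikhomirov, 1959).

## A Upper bounds for the comparison estimator

### A.1 Proof of Theorem 3.1

Write $E=E_M$ and $b^2=\operatorname{app}(M)$.

**Step 1: a deterministic reduction.** By the definition of $\Delta$,
$$
|\widehat\theta-\widetilde\theta(E+E_{\widehat M})|\le\Delta(\widehat M)+\operatorname{pen}(M),\qquad |\widetilde\theta(E+E_{\widehat M})-\widetilde\theta(E)|\le\Delta(M)+\operatorname{pen}(\widehat M).
$$
Adding these and using the minimality of $\widehat M$ gives
$$
|\widehat\theta-\widetilde\theta(E)|\le2\Delta(M)+2\operatorname{pen}(M). \tag{A.1}
$$

Both $\Delta(M)$ and $\widetilde\theta(E)$ involve only spaces containing $E$. They are unchanged if we set $T$ and $Y$ to zero outside $S$, which we now do. Thus $T=g+V$. We also condition on all covariates.

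**Step 2: chains of spaces.** Let $\mu=(m_1,\dots,m_j)$, with $0\le j\le3$, range over the initial segments of admissible models. Put
$$
F_\mu=E+E_{m_1}+\dots+E_{m_j},\qquad Q_\mu=Q_{F_\mu},\qquad z_\mu=Q_\mu T,\qquad x_\mu=t+\sum_{i\le j}L_{m_i}.
$$
Then $\dim F_\mu\le2N/3$, $x_\mu\le c_0N$ and $\sum_\mu e^{-x_\mu}\le4e^{-t}$.

For $j\ge1$, let $\mu^-$ be $\mu$ without its last entry, and let $D_\mu=D_{m_j}$. For the empty sequence, let $z_{\mu^-}=V$ and $D_\mu=\dim E$.

Apply (F1) at level $x_\mu$ and take a union bound over $\mu$. With probability at least $1-Ce^{-t}$, we have $\|V\|^2\le CN$, $\|P_EV\|^2\le C(\dim E+t)$ and, for all $\mu$,
$$
\begin{gathered}
\|Q_\mu V\|^2\ge vN/4,\qquad \|(Q_{\mu^-}-Q_\mu)V\|^2\le C(D_\mu+x_\mu)\quad(j\ge1),\\
|V^\top Q_\mu f|\le\sigma\|Q_\mu f\|\sqrt{2x_\mu},\qquad |V^\top Q_\mu g|\le\sigma\|Q_\mu g\|\sqrt{2x_\mu}.
\end{gathered}
$$
For the first inequality, the diagonal of $Q_\mu$ vanishes outside $S$. Hence $\mathbb E\|Q_\mu V\|^2\ge v\operatorname{tr}Q_\mu\ge vN/3$, and we take $c_0$ small. For the second, $Q_{\mu^-}-Q_\mu$ is a projector of rank at most $D_\mu$.

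On this event $\|T\|^2\le CN$. Expanding $\|Q_\mu(g+V)\|^2$ and taking $c_0$ small gives
$$
\|z_\mu\|^2\ge\|Q_\mu V\|^2-2\sigma^2x_\mu\ge vN/5 .
$$
The ranges of $Q_\mu$ and $Q_{\mu^-}-Q_\mu$ lie in $E^\perp$, so these projectors map $f$ and $g$ to vectors of norm at most $\sqrt N\,b$. Consequently, for every $\mu$ including the empty sequence,
$$
\|z_\mu-z_{\mu^-}\|^2\le C(D_\mu+x_\mu+Nb^2). \tag{A.2}
$$

**Step 3: bias and noise.** Let $w_\mu=z_\mu/\|z_\mu\|^2$, and define $w_{\mu^-}$ likewise. Then $\widetilde\theta(F_\mu)=w_\mu^\top Y$ and $w_\mu^\top T=1$.

The differences $\theta_k-\theta_0$ contribute at most $\delta\|w_\mu\|\|T\|\le C\delta$. Also,
$$
|z_\mu^\top f|\le Nb^2+\sigma b\sqrt{2Nx_\mu}.
$$
Therefore
$$
|\widetilde\theta(F_\mu)-\theta_0-w_\mu^\top U|\le C(\delta+b^2+x_\mu/N). \tag{A.3}
$$

For nonzero vectors $z,z'$ we have the identity
$$
\Big\|\frac z{\|z\|^2}-\frac{z'}{\|z'\|^2}\Big\|=\frac{\|z-z'\|}{\|z\|\|z'\|}.
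$$
Given $T$, the weights are fixed and $U$ has independent sub-Gaussian coordinates. By (A.2), (F1) and a second union bound, outside a further event of probability $8e^{-t}$,
$$
|(w_\mu-w_{\mu^-})^\top U|\le\frac{C\sqrt{x_\mu(D_\mu+x_\mu+Nb^2)}}N\le C\Big\{b^2+\frac{\sqrt{D_\mu x_\mu}+x_\mu}N\Big\} \tag{A.4}
$$
for all $\mu$. In the same way, $|V^\top U|/\|V\|^2\le C\sqrt{t/N}$ outside an event of probability $2e^{-t}$.

**Step 4: conclusion.** Let $M'$ be admissible, and order its patterns so that $L_{m_1}\le L_{m_2}\le L_{m_3}$. Its segment of length $j\ge1$ has $x_\mu\le3(L_{m_j}+t)$. Sum (A.4) over the three steps and apply (A.3) at both ends. This gives
$$
|\widetilde\theta(E+E_{M'})-\widetilde\theta(E)|\le C(\delta+b^2)+(C_1/\lambda)\operatorname{pen}(M')
$$
for a constant $C_1\ge1$. With $\lambda_0=C_1$, it follows that $\Delta(M)\le C(\delta+b^2)$.

For the empty sequence, (A.3) and (A.4) give
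$$
\big|\widetilde\theta(E)-\theta_0-V^\top U/\|V\|^2\big|\le C\{\delta+b^2+\operatorname{pen}(M)\}.
$$
Combining the last two bounds with (A.1) proves the theorem. ∎

### A.2 Consequences

In each application below, the chosen model satisfies the dimension constraint. If it violates $t+\sum_jL_{m_j}\le c_0N$, the asserted bound is at least a positive constant. It then holds trivially after clipping to $[-1,1]$. For the minimax statements, fix $t$ so that $Ce^{-t}\le1/4$.

*Upper bound in Theorem 3.2.* Use Example 2.2 for each member of $\mathcal D$, with $D=rK\le N/3$ and $L=\log(2q)$. Give the zero pattern length $\log2$. The true pattern and two zero patterns form a model with $\operatorname{app}(M)=0$ and
$$
\operatorname{pen}(M)\lesssim(\sqrt{rK\log q}+\log q)/N.\qquad∎
$$

*Upper bound in Theorem 3.3.* Use Example 2.2 for all $r$-tuples from the net in (F4). Theorem 3.1 bounds the error by a constant times
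$$
N^{-1/2}+\rho^2+\frac{\rho^{-d/s}}N+\frac{\rho^{-d/(2s)}}{n\sqrt K}.
$$
Take $\rho=\max\{N^{-s/(2s+d)},(n^2K)^{-s/(4s+d)}\}$. The term $N^{-2s/(2s+d)}$ is at most $N^{-1/2}$ if $s\ge d/2$. It is at most $(n^2K)^{-2s/(4s+d)}$ if $K\ge n^{d/(2s)}$. ∎

*Proof of Corollary 3.1.* Let $\rho_N,\rho_n$ attain $\mathcal E_N,\mathcal E_n$ within a factor of two. Put $\ell(O)=|O|\{1+\log(eK/|O|)\}$, so that $\sum_{O\ne\emptyset}e^{-\ell(O)}\le1$. Use the following four families, adding $\log4$ to every length:

- the zero pattern, with $L=0$;
- common patterns from the $\rho_N$-net, with $L=2H(\rho_N)$;
- correction patterns whose functions are differences of elements of the $\rho_n$-net, with $L=4|O|H(\rho_n)+\ell(O)$;
- discard patterns, with $L=\ell(O)$.

Choose the common pattern nearest to $(f_0,g_0)$, and discard $S^c$. If $\delta_\eta^2\le\mathcal E_n$, use corrections approximating $f_k-f_0$ and $g_k-g_0$ on the exceptional tasks. Then $\operatorname{app}(M)\lesssim\rho_N^2+\delta_\eta^2+\varepsilon_\eta\rho_n^2$. Otherwise correct every task in $S$, which gives $\operatorname{app}(M)\lesssim\rho_N^2+\rho_n^2$. An empty set of tasks is represented by the zero pattern.

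The total dimension is at most $2+2K+N/6\le N/3$. The common and correction patterns have $D\le L$, so each contributes $O((L+t)/N)$ to the penalty. The discard pattern contributes $O(\sqrt{t/N}+\varepsilon\log(e/\varepsilon)/\sqrt n)$. Theorem 3.1 gives the result. ∎

## B Upper bound for the spectral estimator

### B.1 A thresholding lemma

The lemma lets some noise eigenvalues cross the threshold and bounds their number. This needs only second moments and loses no logarithm.

**Lemma B.1.** *Let $\xi_k,\xi_k'\in\mathbb R^D$, $k\in[K]$, be independent. Suppose $\xi_k$ and $\xi'_k$ have mean $h_k$ with $\|h_k\|\le C_1$, and covariances at most $(C_1/n)I$. Let $\bar h_1,\dots,\bar h_K$ span a space of dimension at most $r$, and put $\eta=K^{-1}\sum_k\|h_k-\bar h_k\|^2$.*

*Let $A$ be spanned by the eigenvectors of $\widehat G=(2K)^{-1}\sum_k(\xi_k\xi_k'^\top+\xi_k'\xi_k^\top)$ with eigenvalue above $\tau>0$, and let $Q$ project onto $A^\perp$. Then, with constants depending only on $C_1$,*
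$$
\mathbb E\frac1K\sum_k\|Q\bar h_k\|^2\lesssim\eta+r\Big\{\tau+\frac DN+\frac1\tau\Big(\frac1N+\frac D{n^2K}\Big)\Big\},
$$
$$
\mathbb E\dim A\lesssim r+\frac\eta\tau+\frac1{\tau^2}\Big(\frac{D^2}{n^2K}+\frac{\eta D}N\Big).
$$

*Proof.* Let $G=\mathbb E\widehat G=K^{-1}\sum_kh_kh_k^\top$ have eigenpairs $(\gamma_l,u_l)$ in decreasing order, and put $\Gamma=\widehat G-G$. The Eckart–Young theorem gives $\sum_{l>r}\gamma_l\le\eta$.

Fix an eigenpair $(\gamma,u)$. Since $Q$ commutes with $\widehat G$,
$$
\gamma\|Qu\|^2+(Qu)^\top\Gamma u=(Qu)^\top\widehat G(Qu)\le\tau\|Qu\|^2.
$$
Thus $\gamma\|Qu\|^2\le4\|\Gamma u\|^2/\gamma$ if $\gamma>2\tau$. Otherwise $\gamma\|Qu\|^2\le2\tau$. By independence,
$$
\begin{aligned}
\mathbb E\|\Gamma u\|^2&\le\frac1{K^2}\sum_k\Big[\Big(\|h_k\|^2+\frac{C_1D}n\Big)\Big((u^\top h_k)^2+\frac{C_1}n\Big)-\|h_k\|^2(u^\top h_k)^2\Big]\\
&\lesssim\frac1N+\frac{\gamma D}N+\frac D{n^2K}.
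\end{aligned}
$$
The first claim now follows from
$$
\frac1K\sum_k\|Q\bar h_k\|^2\le2\eta+2\operatorname{tr}(QG)\le4\eta+2\sum_{l\le r}\gamma_l\|Qu_l\|^2.
$$

Next let $P$ project onto $\operatorname{span}\{u_l:l>r\}$. By interlacing, $\dim A$ is at most $r$ plus the number of eigenvalues of $P\widehat GP$ above $\tau$. By Weyl's inequality, this number is at most the combined number of eigenvalues of $PGP$ and $P\Gamma P$ above $\tau/2$. Hence
$$
\dim A\le r+2\eta/\tau+4\|P\Gamma P\|_F^2/\tau^2.
$$
Finally, $K^{-1}\sum_k\|Ph_k\|^2\le\eta$, so
$$
\mathbb E\|P\Gamma P\|_F^2\le\frac1{K^2}\sum_k\Big[\Big(\|Ph_k\|^2+\frac{C_1D}n\Big)^2-\|Ph_k\|^4\Big]\lesssim\frac{\eta D}N+\frac{D^2}{n^2K}.\qquad∎
$$

### B.2 Proof of the upper bound in Theorem 3.4(i)

Write $R=R_s$, and let $P_X$ be the covariate distribution. We may assume that $N$ exceeds a large constant. The definitions of $R$ and $J$, together with $s>d/2$, give
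$$
d_J^{-2s/d}\asymp R,\qquad \frac{d_J}N\lesssim R,\qquad \frac1N+\frac{d_J}{n^2K}\lesssim R^2,\qquad J'\lesssim\log N\lesssim d_J. \tag{B.1}
$$

Denote the smooth nuisance by $\eta_k^{\rm s}$ and the low-rank nuisance by $\eta_k^{\rm l}$. In task $k$,
$$
\mu_k(x):=\mathbb E[Z\mid X=x]=\eta_k^{\rm l}(x)+\vartheta\,\eta_k^{\rm s}(x),\qquad\vartheta\in\{0,\theta_0\}.
$$
By Taylor's theorem, $\eta_k^{\rm s}$ is within $Cd_j^{-s/d}$ of $\mathcal S_j$ in sup norm.

**Step 1: comparison of norms.** Since $p\ge p_0$, every $\phi\in\mathcal S_{J'}$ satisfies $\|\phi\|_\infty^2\le Cd_{J'}\|\phi\|_{P_X}^2$. By (F2), the event
$$
\Omega=\{\|\phi\|_{P_X}^2\le2\|\phi\|_\nu^2\ \text{ for all }\phi\in\mathcal S_{J'}\}
$$
fails with probability at most $Cd_{J'}e^{-cN/d_{J'}}$. This tends to zero because $d_{J'}\asymp N^{d/(2s)}$.

**Step 2: the learned space.** Fix a level $j$ and put $z_j=d_j/d_J$. Condition on the covariates in $I_3\cup I_4$, and suppose $\Omega$ holds. The vectors $\xi_k,\xi_k'$ have covariance at most $(C/n)I$ and mean $h_k=\int\mu_kb_j\,dP_X$, whose norm is bounded. The vectors $\bar h_k=\int\eta_k^{\rm l}b_j\,d\nu$ span a space of dimension at most $r$. Their difference is
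$$
h_k-\bar h_k=\int\mu_kb_j\,d(P_X-\nu)+\vartheta\int\eta_k^{\rm s}b_j\,d\nu.
$$

On $\Omega$, the norm of the first term is at most
$$
\sqrt2\,\sup\Big\{\Big|\int\mu_k\phi\,d(P_X-\nu)\Big|:\ \phi\in\mathcal S_j,\ \|\phi\|_{P_X}\le1\Big\}.
$$
Expanding in a $P_X$-orthonormal basis shows that this supremum has mean square $O(d_j/N)$. For the second term, $\mathcal W_j$ is $\nu$-orthogonal to $\mathcal S_{j-1}$, so
$$
\Big\|\int\eta_k^{\rm s}b_j\,d\nu\Big\|\lesssim d_j^{-s/d}\lesssim\sqrt R\,z_j^{-s/d}. \tag{B.2}
$$
The quantity $\eta$ in Lemma B.1 therefore satisfies $\mathbb E[\eta1_\Omega]\lesssim Rz_j\le\tau_j$.

Apply the lemma with $D=\dim\mathcal W_j\lesssim d_Jz_j$ and $\tau_j=Rz_j^{1/2+s/d}$. Writing $Q_j$ for its projector and using (B.1),
$$
\mathbb E\Big[1_\Omega\frac1K\sum_k\|Q_j\bar h_k\|^2\Big]\lesssim\tau_j,\qquad \mathbb E[1_\Omega\dim A_j]\lesssim1+d_Jz_j^{1-2s/d}. \tag{B.3}
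$$
Since $s>d/2$, summing over $j$ shows that $D_A=\dim A$ satisfies $\mathbb E[1_\Omega D_A]\lesssim d_J$.

Now put $\beta=K^{-1}\sum_k\langle g_k,(I-\Pi)f_k\rangle_\nu$, which is symmetric in $f$ and $g$. The operator $I-\Pi$ is zero on $\mathcal S_J$, equals $Q_j$ on $\mathcal W_j$, and is the identity on $\mathcal S_{J'}^\perp$. By Cauchy–Schwarz, (B.2) and (B.3),
$$
\mathbb E[1_\Omega|\beta|]\lesssim\sum_j\sqrt{\tau_jR}\,z_j^{-s/d}+d_{J'}^{-s/d}\lesssim R\sum_jz_j^{1/4-s/(2d)}+N^{-1/2}\lesssim R. \tag{B.4}
$$

**Step 3: means of the final statistics.** Condition on $\nu$ and on folds $I_1,I_2$, with $\Omega$ holding. This fixes $\Pi$. The covariates in $I_3\cup I_4$ are then a uniform arrangement of the $N_1$ atoms of $\nu$, which are almost surely distinct. We use
$$
\int\Pi(x,y)^2\,d\nu(y)=\Pi(x,x)\le N_1,\qquad \int\Pi(x,x)\,d\nu(x)=D_A.
$$

Let $W$ be $T$ or $Y-\theta_0T$, and let $w_k$ be its regression function, which is $g_k$ or $f_k$ respectively. For $i\in I_3$ and $l\in I_4$,
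$$
\mathbb E[T_{k,i}\Pi(X_{k,i},X_{k,l})W_{k,l}]=\frac{N_1\langle g_k,\Pi w_k\rangle_\nu-\int g_k(x)w_k(x)\Pi(x,x)\,d\nu(x)}{N_1-1}.
$$
The right side equals $\langle g_k,\Pi w_k\rangle_\nu+O(D_A/N)$. Consequently,
$$
\mathbb EB(Y-\theta_0T)=\beta+O(D_A/N),\qquad \mathbb EB(T)\ge v-O(D_A/N). \tag{B.5}
$$

**Step 4: variances.** Keep the same conditioning, and index the $N_1$ observations by positions $a$. Let $B_a$ be the sum of the terms of $B(W)$ involving position $a$. Let $B_{ab}$ be the term involving both $a$ and $b$, if there is one, and zero otherwise.

Given the arrangement, the Efron–Stein inequality bounds the variance of $B(W)$ by the conditional expectation of $\sum_aB_a^2$. For the conditional mean of $B(W)$, swapping the covariates at $a$ and $b$ changes only the conditional mean of $B_a+B_b-B_{ab}$. A swap preserves the uniform distribution. So (F3), Jensen's inequality and the law of total variance give
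$$
\operatorname{Var}B(W)\lesssim\sum_a\mathbb EB_a^2+\sum_{a<b}\mathbb EB_{ab}^2 .
$$

There are $Kn_1^2$ nonzero terms $B_{ab}$. Each has second moment $O(D_A/(Kn_1^2)^2)$.

For $B_a$, suppose $a=(k,i)$ with $i\in I_3$, and condition on $X_{k,i}=x$. The covariates $X_{k,l}$, $l\in I_4$, are a simple random sample from the other atoms. Separating the squared mean from the variance gives
$$
\mathbb E\Big[\Big(\sum_{l\in I_4}\Pi(x,X_{k,l})W_{k,l}\Big)^2\,\Big|\,X_{k,i}=x\Big]\lesssim n_1^2(\Pi w_k)(x)^2+\frac{n_1^2\Pi(x,x)^2}{N_1^2}+n_1\Pi(x,x).
$$
The middle term is at most the last, and the right side has $\nu$-average $O(n_1^2+n_1D_A)$. Positions in $I_4$ are treated in the same way, with $T$ and $W$ exchanged. Hence
$$
\mathbb EB_a^2\lesssim(Kn_1)^{-2}+(Kn_1^2)^{-2}(n_1^2+n_1D_A).
$$
Summing over positions and pairs,
$$
\operatorname{Var}B(W)\lesssim\frac1N+\frac{D_A}{n^2K}. \tag{B.6}
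$$

**Step 5: conclusion.** By Steps 1 and 2 and Markov's inequality, with probability at least $7/8$ the event $\Omega$ holds, $D_A\le Cd_J$ and $|\beta|\le CR$. Apply Chebyshev's inequality with (B.1), (B.5) and (B.6). With overall probability at least $3/4$,
$$
|B(Y-\theta_0T)|\le CR,\qquad B(T)\ge v-CR\ge v/2.
$$
Since $\check\theta-\theta_0=B(Y-\theta_0T)/B(T)$, the proof is complete. ∎

## C Lower bounds

### C.1 A common construction

Take $T,Y\in\{-1,1\}$, with $\mathbb E[T\mid X]=g_k(X)$ and $\mathbb E[Y\mid X,T]=\theta_0T+f_k(X)$. Assumption 3.1 holds whenever $|g_k|,|f_k|,|\theta_0|\le1/2$.

Suppose two mixtures over the class have constant values of $\theta_0$ that differ by $\rho$. If their total variation distance is below $1/2$, then $R^*\ge\rho/2$ by the usual testing argument. A sufficient condition is $\chi^2<1$.

Let $P_0$ have $\theta_0=0$ and $f_k=g_k=0$, with a fixed covariate law. Changing only $\theta_0$ to $1/(2\sqrt N)$ gives $1+\chi^2\le e^{1/4}$. Hence $R^*\gtrsim N^{-1/2}$ in all our classes.

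For the other terms, draw one latent variable $\omega$ shared by all tasks, and i.i.d. labels $\zeta_1,\dots,\zeta_K$. Let the functions $u=u_{\omega,\zeta}$ satisfy
$$
\mathbb E_\zeta u(x)=0,\qquad\mathbb E_\zeta u(x)^2=1\qquad\text{for all }x,\omega. \tag{C.1}
$$
For $a>0$ with $a|u|\le1/2$, set $f_k=g_k=au_{\omega,\zeta_k}$ and $\theta_0=-a^2$. The likelihood ratio of one observation against $P_0$ is
$$
(1+aTu)\{1+Y(au-a^2T)\}=1+au\{T+(1-a^2)Y\}+a^2TY(u^2-1).
$$

Under $P_0$, the variables $1,T,Y,TY$ are orthonormal given $X$. The inner product of two such likelihood ratios is therefore $1+\Xi$, where
$$
\Xi=\kappa\,\mathbb E_X[uu']+a^4\,\mathbb E_X[(u^2-1)(u'^2-1)],\qquad\kappa=a^2\{1+(1-a^2)^2\}\le2a^2.
$$
Here $u'$ uses an independent copy $(\omega',\zeta')$. By (C.1), $\mathbb E_{\zeta,\zeta'}\Xi=0$. Since $0\le1+\Xi\le e^\Xi$, the mixture satisfies
$$
1+\chi^2\le\mathbb E_{\omega,\omega'}\big(\mathbb E_{\zeta,\zeta'}e^{n\Xi}\big)^K. \tag{C.2}
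$$

### C.2 Lower bound in Theorem 3.2

Let $X=(X^0,X^1,\dots,X^q)$ be uniform on $[r]\times\{-1,1\}^q$. For $\omega\in[q]$, the $\omega$th member of $\mathcal D$ is spanned by the $r$ functions $1\{X^0=j\}X^\omega$, $j\in[r]$.

Take $\omega$ uniform on $[q]$, $\zeta$ uniform on $\{-1,1\}^r$, and $u=\zeta(X^0)X^\omega$. Then $u^2=1$, so $\Xi=0$ when $\omega\ne\omega'$. When $\omega=\omega'$, we have $\Xi=\kappa\langle\zeta,\zeta'\rangle/r$, and
$$
(\mathbb Ee^{n\Xi})^K=\cosh(n\kappa/r)^{rK}\le\exp\big(\min\{2Na^2,\ 2Kn^2a^4/r\}\big).
$$
This is at most $q$ for
$$
a^2=\min\Big\{\frac14,\ \max\Big(\frac{\log q}{2N},\ \frac1n\sqrt{\frac{r\log q}{2K}}\Big)\Big\}.
$$
By (C.2), $\chi^2\le(q-1)/q<1$. Hence $R^*\ge a^2/2$. ∎

### C.3 Lower bounds in Theorems 3.3 and 3.4(i)

Condition (C.1) requires a second moment that is constant in $x$, which ordinary bump perturbations do not provide. We obtain it by hiding the randomness in a phase.

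Let $X$ be uniform. Partition $[0,1]^d$ into cubes of side $h=\lceil(n^2K)^{1/(4s+d)}\rceil^{-1}$. For each cube $l$, let $\psi_l$ be a translate and rescaling of one smooth function with values in $[0,1]$. Choose it to equal one on cube $l$ and to vanish outside the concentric cube of side $2h$.

Let the $\omega_l$ be independent and uniform on $[0,2\pi)$, and let $\zeta$ be uniform on $\{0,2\pi/3,4\pi/3\}$. Put
$$
\Theta=\sum_l\omega_l\psi_l,\qquad u=\sqrt2\cos(\Theta+\zeta),\qquad a=ch^s.
$$
Since $u^2-1=\cos(2\Theta+2\zeta)$, condition (C.1) holds.

Derivatives of $e^{\mathrm i\Theta}$ of order $j$ are $O(h^{-j})$. For small $c$, the functions $au$, $\sqrt2a\cos\Theta$ and $\sqrt2a\sin\Theta$ therefore belong to $\mathcal H^s$. Given $\omega$, the nuisance pair takes at most three values. Each nuisance is a combination of the last two functions with coefficients in $[-1,1]$. The mixture is thus supported on every class in question.

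Define
$$
\Lambda=\max_{j\in\{1,2\},\,\pm}\Big|\int e^{\mathrm ij(\Theta\pm\Theta')}\,dx\Big|.
$$
The product formula for cosines gives $|\mathbb E_X[uu']|\le2\Lambda$ and $|\mathbb E_X[(u^2-1)(u'^2-1)]|\le\Lambda$. So $|\Xi|\le5a^2\Lambda$. By Hoeffding's lemma and (C.2),
$$
1+\chi^2\le\mathbb E\exp(13Kn^2a^4\Lambda^2). \tag{C.3}
$$

Condition on $\omega'$. If $x$ lies in cube $l$, then $\Theta(x)$ equals $\omega_l$ plus a term independent of $\omega_l$. Each of the four integrals defining $\Lambda$ therefore has mean zero.

Changing one $\omega_l$ changes each integral by at most $2(2h)^d$, and there are $h^{-d}$ cubes. The bounded differences inequality, applied to real and imaginary parts, gives
$$
\mathbb P(\Lambda>y)\le16\exp(-c_dy^2/h^d)
$$
for a constant $c_d>0$. Since $Kn^2a^4h^d\le c^4$, the right side of (C.3) is below $2$ for small $c$. Hence
$$
R^*\ge a^2/2\asymp(n^2K)^{-2s/(4s+d)}.\qquad∎
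$$

### C.4 Proof of Theorem 3.4(ii)

This comparison bound adapts the construction of Robins et al. (2009) to $K$ tasks. Use uniform covariates and the functions $\psi_l$ above, now with $h=\lceil(n^2K)^{1/(2s+d)}\rceil^{-1}$ and $a=ch^s$.

Draw independent uniform signs $\zeta_{k,l}$. Under both hypotheses, let $g_k=\zeta_{k,l}/2$ on cube $l$. Under the null, $\theta_0=0$ and $f_k=0$. Under the alternative,
$$
\theta_0=-a/2,\qquad f_k=a\sum_l\zeta_{k,l}\psi_l,
$$
and $f_k\in\mathcal H^s$ for small $c$. The law of $(X,T)$ is the same under both hypotheses. Given $(X,T)$, the signs remain independent.

Call an observation *isolated* if no other observation from its task lies in the block of $5^d$ cubes centered at its own cube. The signs that affect an isolated observation affect no other observation. Its own cube's sign has conditional mean $T/2$, and the neighboring signs have conditional mean zero. Its outcome therefore has conditional mean $-aT/2+aT/2=0$. So this outcome is a fair sign, conditionally independent of all other outcomes, exactly as under the null.

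By convexity, each non-isolated observation contributes at most $Ca^2$ to the conditional Kullback–Leibler divergence. The expected number of such observations is at most $Kn^2(5h)^d$. The total divergence is thus at most $Ca^2Kn^2h^d\le Cc^2$. For small $c$, Pinsker's inequality gives total variation below $1/2$. Hence
$$
R^*\ge a/4\asymp(n^2K)^{-s/(2s+d)}.\qquad∎
$$
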